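# The Price of Unknown Error Correlations in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract** We study random-design regression with stationary Gaussian errors whose spectrum is bounded below and otherwise unknown. Suppose that, if the covariance were known, the dependence would add at most $O(n^{-\beta})$ to the minimax risk, where $0<\beta<1$. We show that without this knowledge it adds $n^{-\kappa(\beta)+o(1)}$ to the squared expected $L_2$ error, where
$$\kappa(\beta)=\frac{6\beta-2}{4-(1-\beta)\,\mathrm{Beta}(a,b)},\qquad a+b=\frac{5-\beta}{4},\quad ab=\frac\beta2 .$$
This exponent lies strictly between $4\beta/(5-\beta)$, which is the exponent of the sample mean, and $\beta$. In particular, minimax-rate adaptation to all such errors is impossible. A single estimator, built from a ratio of determinants, attains $\kappa(\beta)$ for every $\beta$.

**Keywords** nonparametric regression, adaptive estimation, dependent errors, best linear unbiased estimator, rate of convergence

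**MSC(2010)** 62G08, 62C20, 62M15

## 1 Introduction

Under a random design, dependence of the errors mainly affects estimation of the mean of the regression function (Efromovich [4], Yang [15], Kulik and Raimondo [9]). Under conditions on the covariance matrix $\Omega_n$, Yang [15] showed that the minimax rate is the slower of the rate for independent errors and the rate of the sample mean.

Yang and Yang [14] attained this rate adaptively when the covariance belongs to a known list. They assume bounded variances and eigenvalues bounded away from zero. Their optimality statements also use the condition
$$(\mathbf 1'\Omega_n^{-1}\mathbf 1)(\mathbf 1'\Omega_n\mathbf 1)\asymp n^2, \tag{1.1}$$
which says that the sample mean has the same rate as the best linear unbiased estimator (BLUE).

The comparison of these two estimators is classical; see Adenstedt [1], Samarov and Taqqu [11], and the survey of Ginovyan [5]. Condition (1.1) holds for the usual short- and long-memory models. Takabatake, Yu and Zhang [13] estimate the mean efficiently in parametric families with a power law at frequency zero. None of these works determines how well the BLUE can be imitated when the spectrum has no prescribed form.

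The closest work on that question seems to be adaptive filtering (Juditsky and Nemirovski [8], Harchaoui et al. [7], Ostrovskii et al. [10]). There an unknown linear filter for a deterministic signal is imitated at a price that is polynomial in the filter's norm. The upper and lower bounds in those papers have different powers, and they do not give the rate for the present problem.

We remove both the list and condition (1.1), and determine the exact exponent for stationary errors.

### 1.1 Notations and setup

We observe
$$Y_i=u(X_i)+\varepsilon_i,\qquad 1\le i\le n.$$
The $X_i$ are i.i.d. with a known law $P_X$, and $\|\cdot\|$ is the norm of $L_2(P_X)$. Put $\theta=\int u\,dP_X$. The errors are independent of the design and form a centered stationary Gaussian sequence with
$$\mathrm{Cov}(\varepsilon_s,\varepsilon_t)=\int_{\mathbb T}e^{\mathrm i(s-t)\xi}\mu(d\xi),\qquad \mathbb T=(-\pi,\pi].$$
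Densities are taken with respect to $\ell=d\xi/2\pi$. We write $\rho(\xi)=|\sin(\xi/2)|$ and $z(\xi)=\rho(\xi)^2$. The notation $a_n\preceq b_n$ means $a_n=O(b_n)$.

The variance of the BLUE is
$$V_n(\mu)=\frac1{\mathbf 1'\Omega_n^{-1}\mathbf 1}=\min_{w_1+\dots+w_n=1}\int\Big|\sum_t w_te^{\mathrm it\xi}\Big|^2d\mu .$$

### 1.2 Example

Suppose the errors contain a slow sinusoid, so that the smoothed responses resemble $y(t)=\theta+A\cos\omega t+A'\sin\omega t$ with $n\omega\ll1$. If $\omega$ is known, two derivatives recover $\theta$. If it is unknown, three can be used instead:
$$\theta=y(0)+\frac{y''(0)}{\omega^2},\qquad \theta=y(0)-\frac{y'(0)y''(0)}{y'''(0)}.$$
A second, weaker sinusoid can hide the third derivative while leaving the second usable. It can in turn be hidden by a third sinusoid, and so on. Our exponent is the limit of this cascade.

### 1.3 Question of interest

*If a rate is attainable with the covariance known, what rate is attainable with the covariance unknown?*

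Section 2 makes the question precise. Sections 3 and 4 give the upper and lower bounds. An example and a discussion follow in Sections 5 and 6, and all proofs are in Section 7.

## 2 Some preliminaries

### 2.1 Function classes

Let $\mathcal U_1,\mathcal U_2,\dots$ be classes of functions bounded by a known constant $L$. Choose $\epsilon_{n,i}\ge n^{-1/2}$ so that $\mathcal U_i$ contains an $\epsilon_{n,i}$-net of log-cardinality at most $n\epsilon_{n,i}^2$. We drop the index $i$ for a single class.

For a *rich* class in the sense of Yang and Barron [16], we let $\epsilon_n$ balance the metric entropy with $n\epsilon_n^2$. Then $\epsilon_n$ is the minimax rate under independent Gaussian errors, with a lower bound that holds in probability [16]. Our lower bounds require that the level of $u$ be unknown.

**Assumption 1.** There are $u_0$ and $c_0>0$ such that $u_0+c\in\mathcal U$ for $0\le c\le c_0$.

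### 2.2 Conditions on the correlations of the errors

As in [14], the eigenvalues of all $\Omega_n$ are at least some $\lambda>0$. Equivalently, $\mu\ge\lambda\ell$. For a rich class satisfying Assumption 1, the minimax risk with $\mu$ known is
$$R(\mathcal U;\mu;n)=\inf_{\hat u}\sup_{u\in\mathcal U}E\|\hat u-u\|^2\asymp\epsilon_n^2+V_n(\mu). \tag{2.1}$$
The upper bound holds for any of our classes and is proved in Section 7.1.1. For the lower bound, the errors contain an independent white noise, and the Kullback–Leibler divergence between $u_0$ and $u_0+c$ is $c^2/(2V_n)$.

The errors that cost at most $n^{-\beta}$ when their covariance is known therefore form the classes
$$\mathcal D(\beta,\lambda,B)=\{\mu\ge\lambda\ell:\ \|\mu\|_\beta\le B\},\qquad \|\mu\|_\beta=\sup_{n\ge1}n^\beta V_n(\mu).$$
Here $B>\lambda>0$. Taking $n=1$ shows that the error variance is at most $B$.

### 2.3 The exponent

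For $0<\beta<1$, define
$$\gamma_j=\frac{2\beta}{4j+1-\beta},\qquad p_1=1,\qquad p_{j+1}=\frac{j-1+\gamma_j}{j+1}\,p_j,\qquad \kappa_k=\frac{2k(k+1)p_{k+1}}{p_1+\dots+p_k}.$$
By Lemma 1 in Section 7.5, $\kappa_k$ increases to a continuous function $\kappa(\beta)$ satisfying
$$\frac{4\beta}{5-\beta}=\kappa_1<\kappa(\beta)=\frac{6\beta-2}{4-(1-\beta)\,\mathrm{Beta}(a,b)}<\beta. \tag{2.2}$$
Here $\mathrm{Beta}(a,b)=\Gamma(a)\Gamma(b)/\Gamma(a+b)$, and $a,b$ are the possibly complex roots of $4r^2-(5-\beta)r+2\beta=0$. The singularity at $\beta=1/3$ is removable.

## 3 Adaptation without a list of dependence

Fix a smooth function $\phi\ge0$, not identically zero and supported in $[1/4,3/4]$. Let $\phi_s$ be proportional to $\phi(s/n)$ with sum one, and put $\widetilde Y_t=\sum_s\phi_sY_{s+t}$.

For a sequence $Z$, let $(\Lambda Z)_t=(2Z_t-Z_{t-1}-Z_{t+1})/4$. This filter has transfer function $z(\xi)$. Define
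$$N_k(Z)=\det\big[(\Lambda^lZ)_p\big]_{0\le p,l<k},$$
and let $D_k(Z)$ be the same determinant with the column $l=0$ replaced by ones. For $n\ge8k$, set
$$\hat\theta_k=\frac{N_k(\widetilde Y)}{D_k(\widetilde Y)},\quad\text{truncated to }[-L,L].$$

This is a symmetric version of the Shanks transformation [12], which is related to Prony's method. It finds a symmetric filter of length $2k-1$, with weights summing to one, whose output is constant at $k$ consecutive times. It then reports that constant. The case $k=2$ is the discrete form of the second formula in Section 1.2. We let $k$ grow slowly and add an estimator of $u-\theta$.

**THEOREM 1.** *There is an estimator $\hat u_n$, not depending on $i,\beta,\lambda$ or $B$, such that for all $i$, $0<\beta<1$, $B>\lambda>0$ and $\eta>0$,*
$$\sup_{\mu\in\mathcal D(\beta,\lambda,B)}\ \sup_{u\in\mathcal U_i}\big(E\|\hat u_n-u\|\big)^2\preceq\epsilon_{n,i}^2+n^{-\kappa(\beta)+\eta}.$$
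*Moreover, if $\mu\ge\lambda\ell$ and $\mathbf 1'\Omega_n\mathbf 1/n^2\preceq n^{-\gamma}$ with $0<\gamma\le1$, then $\sup_{u\in\mathcal U_i}(E\|\hat u_n-u\|)^2\preceq\epsilon_{n,i}^2+n^{-\gamma+\eta}$.*

The second statement says that the usual exponents for short and long memory are retained. The procedure of [14] estimates $\theta$ by the sample mean, whose worst-case exponent is strictly smaller than $\kappa(\beta)$.

**PROPOSITION 1.** *For $0<\beta\le1$,*
$$\sup_{\mu\in\mathcal D(\beta,\lambda,B)}\mathbf 1'\Omega_n\mathbf 1/n^2\preceq n^{-4\beta/(5-\beta)},$$
*and the exponent cannot be increased.*

## 4 Limits of adaptation

**THEOREM 2.** *Let Assumption 1 hold, and let $0<\beta<1$, $B>\lambda>0$ and $\eta>0$.*

*(i) For all large $n$,*
$$\inf_{\hat u}\ \sup_{\mu\in\mathcal D(\beta,\lambda,B)}\ \sup_{u\in\mathcal U}P\big(\|\hat u-u\|^2>n^{-\kappa(\beta)-\eta}\big)\ge\tfrac14 .$$

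*(ii) For every sequence of estimators, there are a fixed $u\in\mathcal U$ and a fixed absolutely continuous $\mu\in\mathcal D(\beta,\lambda,B)$ for which this probability exceeds $1/5$ for infinitely many $n$.*

Combining these results with Section 2 gives the answer to our question.

**COROLLARY 1.** *If $\mathcal U$ is also rich, then for every $\eta>0$,*
$$\epsilon_n^2+n^{-\kappa(\beta)-\eta}\ \preceq\ \inf_{\hat u}\sup_{\mu\in\mathcal D(\beta,\lambda,B)}\sup_{u\in\mathcal U}\big(E\|\hat u-u\|\big)^2\ \preceq\ \epsilon_n^2+n^{-\kappa(\beta)+\eta}.$$
*If $\epsilon_n^2\preceq n^{-\beta}$, no estimator attains the rate $R(\mathcal U;\mu;n)$ for every $\mu\in\mathcal D(\beta,\lambda,B)$, even with constants depending on $\mu$.*

**REMARK.** At each $n$, part (i) uses a smooth family with a fixed finite number of parameters. The obstruction is thus the failure of (1.1), and not the size of the list.

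The class $\mathcal D$ constrains $V_n$ at all sample sizes. A small value at the current sample size alone guarantees no rate at all.

**THEOREM 3.** *Let Assumption 1 hold, $\lambda>0$ and $\delta_n\to0$. For every sequence of estimators, there are $u\in\mathcal U$ and an absolutely continuous $\mu\ge\lambda\ell$ with $\mu(\mathbb T)\le2\lambda$ such that, for infinitely many $n$,*
$$V_n(\mu)\le C\lambda/n\qquad\text{and}\qquad P(\|\hat u_n-u\|^2>\delta_n)>\tfrac15 .$$
*Here $C$ is an absolute constant.*

## 5 An example application

Take a bounded Lipschitz ball on $[0,1]$ with the uniform design, so that $\epsilon_n^2\asymp n^{-2/3}$. For $\beta=1/2$, the worst-case rates of $(E\|\hat u-u\|)^2$ over $\mathcal D$ are as follows, up to factors $n^{o(1)}$.

| Procedure | Rate |
|---|---|
| Optimal, covariance known | $n^{-1/2}$ |
| Optimal, covariance unknown | $n^{-0.4513\ldots}$ |
| Level estimated by the sample mean | $n^{-4/9}=n^{-0.4444\ldots}$ |

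For the errors of Theorem 3, the known-covariance risk is of order $n^{-2/3}$ along a subsequence. Along the same subsequence, the given estimator converges as slowly as we please.

## 6 Conclusion and discussion

Ignorance of a stationary covariance changes the exponent $\beta$ into $\kappa(\beta)$. The whole loss lies in the estimation of the scalar $\theta$, and by Proposition 1 it disappears at $\beta=1$.

The estimator uses $P_X$ only to choose the nets. Theorem 1 therefore also covers an unknown design with a bounded density relative to a known probability measure, with entropies computed under that measure.

Two points are left open. We have not identified the factor $n^{o(1)}$. Also, Theorem 1 bounds the expected distance, and hence the error in probability, but not the expected squared distance. For the latter, our results place the optimal exponent in $[4\beta/(5-\beta),\kappa(\beta)]$. All the impossibility statements hold for both risks.

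## 7 Proofs of the results

### 7.1 Proof of Theorem 1

We first reduce the problem to estimating $\theta$. We then express the error of $\hat\theta_k$ through two multiple integrals, and compare these by interpolating the transfer functions of the BLUEs. Constants do not depend on $n$, $u$ or $\mu\in\mathcal D$.

#### 7.1.1 Estimating $u$ up to a constant

This is a standard complexity-penalty argument (Barron [3]), applied conditionally on the errors; compare Han and Wellner [6].

Let $m=\lfloor n/4\rfloor$. For $j\le m$, put $\Delta_jv=v(X_{2j})-v(X_{2j-1})$, and define $\Delta_jY$ and $\Delta_j\varepsilon$ likewise. Give each $v$ in the $i$th net the length $\mathrm{len}(v)=n\epsilon_{n,i}^2+\log(2i^2)$, so that $\sum_v e^{-\mathrm{len}(v)}\le1$. Put
$$b_j=4L+2|\Delta_j\varepsilon|,\qquad \Theta=1+\frac1m\sum_jb_j^2e^{4Lb_j}.$$
Define $\hat\Theta$ in the same way with $8L+2|\Delta_jY|$ in place of $b_j$. Then $\hat\Theta\ge\Theta$ and $E\hat\Theta\le C$. Let $\hat v$ minimize
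$$\sum_j(\Delta_jY-\Delta_jv)^2+\hat\Theta\,\mathrm{len}(v).$$

Given the errors, the variables $f_j=\Delta_j(v-u)$ are independent, centered and bounded by $4L$. Their variance is $s(v)=2\mathrm{Var}_{P_X}(v-u)$. Put $H(v)=\sum_j(f_j^2-2f_j\Delta_j\varepsilon)$. The inequality $e^{-y}\le1-y+y^2e^{|y|}/2$ gives
$$E\big[e^{-H(v)/\Theta}\mid\varepsilon\big]\le e^{-ms(v)/(2\Theta)}.$$
Summing over $v$ yields
$$E\Big[\exp\Big\{\frac{ms(\hat v)/2-H(\hat v)}{\Theta}-\mathrm{len}(\hat v)\Big\}\,\Big|\,\varepsilon\Big]\le1 .$$
By Jensen's inequality and the definition of $\hat v$, for every $v$,
$$\tfrac m2Es(\hat v)\le E[H(\hat v)+\hat\Theta\,\mathrm{len}(\hat v)]\le ms(v)+C\,\mathrm{len}(v).$$
Hence $Es(\hat v)\preceq\epsilon_{n,i}^2$ uniformly over $\mathcal U_i$.

For any estimator $\hat\theta$, let $\hat u=\hat v-(n-2m)^{-1}\sum_{t>2m}\hat v(X_t)+\hat\theta$. The last $n-2m$ design points are independent of $\hat v$, so
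$$E\|\hat u-u-(\hat\theta-\theta)\|^2\preceq\epsilon_{n,i}^2. \tag{7.1}$$
If $\mu$ is known, apply the BLUE weights $w$ to the responses. The resulting variance is at most $V_n+L^2|w|^2\le(1+L^2/\lambda)V_n$, which proves the upper bound in (2.1).

#### 7.1.2 Reduction to two integrals

Write $\widetilde Y=\theta+Z+\zeta$, where $Z$ and $\zeta$ are the smoothed versions of $\varepsilon_t$ and $u(X_t)-\theta$. Since $\Lambda$ annihilates constants,
$$\frac{N_k(\widetilde Y)}{D_k(\widetilde Y)}-\theta=\frac{N_k(Z+\zeta)}{D_k(Z+\zeta)}.$$
The spectral measure of $Z$ is $\nu=|\hat\phi|^2\mu\le\mu$, where $\hat\phi(\xi)=\sum_s\phi_se^{\mathrm is\xi}$. Writing $\rho_j=\rho(\xi_j)$ and $z_j=z(\xi_j)$, put
$$W_k=\prod_{i<j\le k}|e^{\mathrm i\xi_i}-e^{\mathrm i\xi_j}|^2(z_i-z_j)^2,\qquad I=\int W_k\,d\nu^{\otimes k},\qquad J=\int W_{k-1}\prod_{j<k}\rho_j^6\,d\nu^{\otimes(k-1)}.$$
For $k=1$ we take $J=1$.

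The determinants involve only the times $-(k-1),\dots,2(k-1)$. Let $S$ be the matrix that produces the smoothed values at these times. Its rows are distinct shifts of a nonzero finitely supported sequence, so they are linearly independent.

The covariance $\Sigma=S\Omega_nS'$ dominates $\lambda SS'$. Thus every row of $\Sigma^{-1/2}S$ has norm at most $\lambda^{-1/2}$. By Hoeffding's inequality, each moment of $\Sigma^{-1/2}\zeta$ is bounded in terms of $k,\lambda,L$. Lemmas 2 and 3, Hölder's inequality and the truncation now give, for $0<p<1$,
$$E|\hat\theta_k-\theta|\le(2L)^{1-p}E\Big|\frac{N_k(Z+\zeta)}{D_k(Z+\zeta)}\Big|^p\le C(k,\lambda,L,p)\,(I/J)^{p/2}. \tag{7.2}$$

We claim that, for $0<\eta<1$,
$$I\le Cn^{-(1-\eta)^2\kappa_k}J. \tag{7.3}$$

By symmetry, it suffices to integrate over $0<\rho_1<\dots<\rho_k$. Indeed, $W_k$ vanishes at ties, and $\mu(\{0\})\le\inf_nV_n=0$.

Summation by parts gives $|\hat\phi(\xi)|\le C_r(n|\xi|)^{-r}$ for every $r$. So the region $\rho_k>n^{-1+\eta}$ contributes less than any power of $1/n$. On the other hand, $\nu\ge\lambda\ell/4$ on $[-1/n,1/n]$, so $J$ is at least a constant times a fixed power of $1/n$. We may therefore assume that $\rho_k\le n^{-1+\eta}$ and that $n$ is large.

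#### 7.1.3 Interpolating the BLUE

The BLUE weights $w$ for the times $-T,\dots,T$ are symmetric. Their transfer function is therefore a polynomial $F_T(z)$ of degree at most $T$, with
$$F_T(0)=1,\qquad \int F_T(z(\xi))^2d\mu\le BT^{-\beta}. \tag{7.4}$$
Since $\lambda|w|^2\le V_{2T+1}$, we have $\sup_{[0,1]}|F_T|\le\sum_t|w_t|\le CT^{(1-\beta)/2}$.

Markov's inequality states that $\sup_{[0,1]}|F'|\le2T^2\sup_{[0,1]}|F|$ for polynomials of degree at most $T$. Iterating it gives
$$\sup_{[0,1]}|F_T^{(j)}|\le CT^{(4j+1-\beta)/2},\qquad j\le k. \tag{7.5}$$

Fix a point of the remaining region and put $x_j=\log(1/\rho_j)\ge(1-\eta)\log n$. Define
$$s_j=x_1+\dots+x_j,\qquad t_j=\frac{4s_j}{4j+1-\beta},\qquad G_j=\beta t_j-2(s_j-jx_j). \tag{7.6}$$
By Lemma 1, there is $j\le k$ with $G_j\ge\kappa_ks_k/k$. For a small constant $c\le1$, let $T$ be the power of two in $(ce^{t_j}/2,\,ce^{t_j}]$. For large $n$ we have $T\ge1$.

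Interpolate $F_T$ at $z_1,\dots,z_j$ and evaluate at zero. By (7.5), the Lagrange remainder is at most
$$CT^{(4j+1-\beta)/2}z_1\cdots z_j=C(Te^{-t_j})^{(4j+1-\beta)/2}\le\tfrac12$$
if $c$ is small enough. Since $F_T(0)=1$, the Cauchy–Schwarz inequality gives
$$1\le4j\sum_{i\le j}F_T(z_i)^2\prod_{l\le j,\ l\ne i}\frac{z_l^2}{(z_l-z_i)^2}. \tag{7.7}$$

#### 7.1.4 Comparing the integrals

Multiply (7.7) by $W_k$. In the $i$th term, consider the factor of $W_k$ that links $i$ to another index $l$.

- If $l>j$, this factor is at most $16\rho_l^6$.
- If $l\le j$, the denominator in (7.7) cancels. The combined factor is at most $16\rho_j^2\rho_l^4=16\rho_l^6(\rho_j/\rho_l)^2$.

Furthermore,
$$\prod_{l\le j}(\rho_j/\rho_l)^2=e^{2(s_j-jx_j)}=e^{\beta t_j-G_j}\le CT^\beta e^{-G_j}.$$
Since $s_k/k\ge(1-\eta)\log n$ and $s_k\ge t_j\ge\log T$, we also have
$$e^{-G_j}\le n^{-(1-\eta)^2\kappa_k}\,T^{-\eta\kappa_k/k}.$$
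Summing over all possible $T$ and $i$ gives a bound valid throughout the region:
$$W_k\le Cn^{-(1-\eta)^2\kappa_k}\sum_{T=1,2,4,\dots}T^{-\eta\kappa_k/k}\sum_{i\le k}T^\beta F_T(z_i)^2\;W_{k-1}\big((\xi_l)_{l\ne i}\big)\prod_{l\ne i}\rho_l^6 .$$
By (7.4), each term of the inner sum has integral at most $BJ$. The outer sum converges, which proves (7.3).

#### 7.1.5 Letting the order grow

By (7.2) and (7.3), for each $k$ and every $\eta>0$,
$$(E|\hat\theta_k-\theta|)^2\preceq n^{-\kappa_k+\eta}$$
uniformly over $\mathcal D(\beta,\lambda,B)$, over $|u|\le L$, and over designs. Also, bounding each factor that links the smallest $\rho_i$ to another index $l$ by $16\rho_l^6$ gives $I\le C_k\nu(\mathbb T)J$ for every $\mu$.

Enumerate the rational triples $(\beta,\lambda,B)$. For $k\ge2$, choose increasing integers $n_k\ge8k$ such that, for $n\ge n_k$, the quantity $(E|\hat\theta_k-\theta|)^2$ is

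- at most $n^{-\kappa_k(\beta)+1/k}$ on each of the first $k$ classes;
- at most $n^{1/k}\nu(\mathbb T)^{1-1/k}$ whenever $\mu\ge\ell/k$.

Use $\hat\theta_k$ in (7.1) when $n_k\le n<n_{k+1}$. Every class $\mathcal D$ lies in a rational one with arbitrarily close $\beta$, and $\kappa$ is continuous. This proves the first assertion.

For the second, summation by parts gives
$$\nu(\mathbb T)=\mathrm{Var}\Big(\sum_s\phi_s\varepsilon_s\Big)\le Cn^{-2}\max_{s\le n}\mathbf 1'\Omega_s\mathbf 1\preceq n^{-\gamma}. \qquad\square$$

### 7.2 Proof of Theorem 2

We build the cascade of Section 1.2 and verify that its BLUE has the required rate. We then show that random frequencies conceal a shift of the level. The first three steps hold for any $\beta\in(0,1)$ and any fixed $k$.

#### 7.2.1 Construction

Let $(x_j)$ be the sequence with $G_j=1$ for all $j$, given by Lemma 1, and let $s_j,t_j$ be as in (7.6). Define $y$ by
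$$\beta y-2(s_k-ky)=1.$$
Since $t_k<x_k$, we have $0<y<x_k$. Also $y=(1+2s_k)/(2k+\beta)\to1/\kappa(\beta)$ as $k\to\infty$.

For large $R$ and $\tau\in[1,2]^k$, put
$$N=R^y,\qquad\omega_j=\tau_jR^{-x_j},\qquad m_j=R^{-1-6(s_j-jx_j)},\qquad m_*=R^{-1-6(s_k-ky)}.$$
These choices give
$$m_jR^{4(s_j-jx_j)}=R^{-\beta t_j},\qquad m_*R^{4(s_k-ky)}=N^{-\beta}. \tag{7.8}$$
Write $\langle\omega\rangle$ for the measure with mass $1/2$ at each of $\pm\omega$. With a constant $M$ to be chosen, let
$$\nu_{R,\tau}=\sum_{j\le k}m_j\langle\omega_j\rangle+f_*\ell,\qquad f_*=\frac{Mm_*N}{1+(2N\rho)^{6k}}.$$
The total mass of $\nu_{R,\tau}$ is $O(1/R)$. Let $\mu_0\ge\lambda\ell$ be any fixed spectral measure with a bounded density.

#### 7.2.2 The variance of the BLUE

We show that, with $C$ independent of $R$ and $\tau$,
$$V_T(\mu_0+\nu_{R,\tau})\le CT^{-\beta}\qquad\text{for all }T\ge1. \tag{7.9}$$
Bounded $T$ are trivial, so let $T\ge4k+2$. Let $j$ be the number of $i\le k$ with $R^{t_i}\le T$. Let $K$ be the transfer function of an average of $\lfloor T/(4k+2)\rfloor$ consecutive terms, and put
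$$F(\xi)=K(\xi)^{2k+1}\prod_{i\le j}\Big(1-\frac{z(\xi)}{z(\omega_i)}\Big).$$
This filter has length at most $T$ and weights summing to one. It satisfies
$$|F(\xi)|^2\le C(1+T|\xi|)^{-4k-2}\prod_{i\le j}(1+R^{x_i}|\xi|)^4.$$
We use the inequality $1+R^{x_i}|\xi|\le(1+S|\xi|)\max(1,R^{x_i}/S)$, valid for every $S>0$.

*The measure $\mu_0$.* Take $S=T$. For some $0\le l\le j$,
$$\prod_{i\le j}\max(1,R^{x_i}/T)^4=T^{-4l}R^{4s_l}\le T^{1-\beta}.$$
For $l\ge1$, the last step uses $4s_l=(4l+1-\beta)t_l$ and $R^{t_l}\le T$. Hence $|F|^2\le CT^{1-\beta}(1+T|\xi|)^{-2}$, and $\int|F|^2d\mu_0\le CT^{-\beta}$.

*The atoms.* The filter vanishes at $\pm\omega_l$ for $l\le j$. For $l>j$, (7.8) gives
$$m_l|F(\omega_l)|^2\le Cm_lR^{4(s_l-lx_l)}=CR^{-\beta t_l}\le CT^{-\beta}.$$

*The density $f_*$.* Take $S=N$. By (7.8),
$$\int|F|^2f_*\,d\ell\le CN^{1-\beta}\int\frac{d\xi}{(1+T|\xi|)^2(1+N|\xi|)^2}\le\frac{CN^{1-\beta}}{\max(T,N)}\le CT^{-\beta}.$$

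Together these prove (7.9).

#### 7.2.3 Concealing a shift

Take $R=n^{1/y}$, so that $N=n$, and draw $\tau$ uniformly from $[1,2]^k$. The errors are then the sum of a Gaussian sequence with spectral measure $\mu_0+f_*\ell$ and the independent function
$$g(t)=\sum_{j\le k}\sqrt{m_j}\,(A_j\cos\omega_jt+A_j'\sin\omega_jt).$$
Here the $A_j,A_j'$ are independent standard normal variables. Put $\Xi=\sum_j(|A_j|+|A_j'|)$.

The $p$th derivative of the $j$th term has scale $\sigma_{j,p}=\sqrt{m_j}R^{-px_j}$. Direct substitution gives
$$\frac{\sigma_{j+1,p}}{\sigma_{j,p}}=R^{(p-3j)(x_j-x_{j+1})},\qquad\sigma_{k,3k}=\sqrt{m_*}\,n^{-3k}. \tag{7.10}$$

Let $g_0$ be the Taylor polynomial of $g$ at zero of degree $3k-1$. We first show that replacing $g$ by $g_0$ changes the law of the errors only slightly. By (7.10), $|g^{(3k)}|\le C\Xi\sqrt{m_*}\,n^{-3k}$.

Let $r(t)=\chi(t/n)(g-g_0)(t)$, where $\chi$ is smooth, compactly supported and equal to one on $[0,1]$. Then
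$$|r|+n^{3k}|r^{(3k)}|\le C\Xi\sqrt{m_*}.$$
Write $\hat r$ for the Fourier transform of the sequence $(r(t))_{t\in\mathbb Z}$, and $\nabla$ for the first difference. Parseval's identity gives
$$\int\frac{|\hat r|^2}{f_*}d\ell=\frac{\sum_tr(t)^2+n^{6k}\sum_t(\nabla^{3k}r)(t)^2}{Mm_*n}\le\frac{C\Xi^2}M.$$

Let $\Sigma$ be the $n\times n$ covariance matrix of $\mu_0+f_*\ell$, and let $\mathbf r=(r(1),\dots,r(n))'$. By Cauchy–Schwarz, $(w'\mathbf r)^2\le(w'\Sigma w)\int|\hat r|^2f_*^{-1}d\ell$ for every $w$. Hence $\mathbf r'\Sigma^{-1}\mathbf r\le C\Xi^2/M$.

The total variation distance between $N(\mathbf r,\Sigma)$ and $N(0,\Sigma)$ is at most $(\mathbf r'\Sigma^{-1}\mathbf r)^{1/2}$. Conditioning on $g$, we see that the replacement costs at most $C/\sqrt M$ in total variation. Fix $M$ so that this is at most $1/8$.

Next consider the coefficients of $g_0$. Let $\Phi_R(A,A',\tau)\in\mathbb R^{3k}$ have $j$th block
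$$\big(g^{(p)}(0)/\sigma_{j,p}:\ p=3j-3,\ 3j-2,\ 3j-1\big).$$
By (7.10), the coefficients of this polynomial map converge as $R\to\infty$. In the limit, block $j$ involves no sinusoid of index greater than $j$, so the limiting Jacobian matrix is block triangular.

Up to signs and an interchange of $A_j$ and $A_j'$, its $j$th diagonal block is the derivative of
$$(A_j,A_j',\tau_j)\mapsto(A_j\tau_j^p,\ A_j'\tau_j^{p+1},\ A_j\tau_j^{p+2}),\qquad p=3j-3.$$
The determinant is $2A_j\tau_j^{3p+2}$, which is nonzero almost surely.

Adding $cR^{-1/2}$ to $g_0$ shifts only the first coordinate of $\Phi_R$, and shifts it by $c$. By Lemma 4, for a small fixed $c>0$ and all large $n$, this costs at most $1/4$ in total variation. The mixture law of the errors is therefore within $1/8+1/4+1/8=1/2$ of its translate by $cR^{-1/2}\mathbf 1$.

The two-point testing inequality now applies. For any function $v$ and any estimator, there are $\tau$ and $u\in\{v,v+cR^{-1/2}\}$ such that, under $\mu_0+\nu_{R,\tau}$,
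$$P\big(\|\hat u_n-u\|^2\ge c^2n^{-1/y}/4\big)\ge\tfrac14. \tag{7.11}$$

#### 7.2.4 Completing the proof

Among measures dominating $\lambda\ell$, each $V_T$ is weakly continuous. Treating small and large $T$ separately gives the following fact.

$(*)$ If $\mu_r\to\mu_0$ weakly, $\|\mu_0\|_\beta<B$, and $\sup_r\|\mu_r\|_{\beta'}<\infty$ for some $\beta'>\beta$, then $\|\mu_r\|_\beta<B$ for large $r$.

Carry out the construction with $\beta'$ slightly greater than $\beta$, and with $k$ so large that $1/y<\kappa(\beta)+\eta$. Suppose $\|\mu_0\|_\beta<B$. By (7.9) and $(*)$, we have $\|\mu_0+\nu_{R,\tau}\|_\beta<B$ for all $\tau$ once $R$ is large. Taking $\mu_0=\lambda\ell$ and $v=u_0$ in (7.11) proves (i).

For (ii), let $O_n$ be the set of pairs $(d,\mu)$, with $d\in\mathbb R$ and $\mu\ge\lambda\ell$, such that
$$P_{u_0+d,\,\mu}\big(\|\hat u_n-u_0-d\|^2>n^{-\kappa(\beta)-\eta}\big)>\tfrac15.$$
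Give $\mu$ the weak topology. For fixed $n$, the law of the data is continuous in $(d,\mu)$ in total variation. By Fatou's lemma, $O_n$ is open.

Call $(d,\mu)$ *admissible* if $0\le d<c_0$, $\mu$ has a bounded density at least $\lambda$, and $\|\mu\|_\beta<B$. From an admissible pair, (7.11) leads to a pair in $O_n$ with $n$ arbitrarily large. The changes in $d$ and in the total variation norm of $\mu$ are arbitrarily small.

The new measure has finitely many atoms, none at zero. Spread each uniformly over an interval of length $w$ centered at the atom. As $w\to0$, these measures converge weakly, and they give $[-h,h]$ mass at most $Ch$ uniformly in $h$ and small $w$. Their sample means have variance at most $C/T$, so $(*)$ applies. For small $w$, the resulting pair is admissible and lies in $O_n$.

Iterate this step from $(0,\lambda\ell)$ with increasing $n$. Make the steps summable, and so small that all later pairs stay in a closed ball inside each $O_n$ already visited. The limit lies in infinitely many $O_n$. Its measure is absolutely continuous, being a limit in total variation, and satisfies $\|\mu\|_\beta\le B$. $\square$

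### 7.3 Proof of Theorem 3

Let $\mu_0$ have total mass less than $2\lambda$ and a bounded density that is at least $\lambda$ and equals $\lambda$ near zero. Take $n=2m+1$ and index time by $-m,\dots,m$.

Draw $\tau_j$ uniformly from $[j-\frac14,j+\frac14]$, independently for $j=1,2$, and put $\tau_l=l$ for $3\le l\le m$. For a small $\sigma>0$, define
$$\nu=\sigma^2\sum_{j=1}^2\langle2\pi\tau_j/n\rangle+M\sigma^2\sum_{l=3}^ml^{-2}\langle2\pi l/n\rangle .$$

*The BLUE.* The filter $F(\xi)=\prod_{l\le m}\{1-z(\xi)/z(2\pi\tau_l/n)\}$ has length $n$, equals one at zero, and vanishes on the support of $\nu$.

For $|\xi|\le6\pi/n$ it is bounded, because the factors with $l\ge3$ lie in $[0,1]$. Elsewhere it is a bounded multiple of $\sin(n\xi/2)/(n\sin(\xi/2))$, which is the same product with $\tau_1=1$ and $\tau_2=2$. Thus $|F|\le C/(1+n|\xi|)$, and for large $n$,
$$V_n(\mu_0+\nu)\le C_1\lambda/n+O(n^{-2})<2C_1\lambda/n, \tag{7.12}$$
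where $C_1$ is absolute.

*Concealing a shift.* The first two sinusoids contribute $\sigma g(2\pi t/n)$, where
$$g(v)=\sum_{j\le2}(A_j\cos\tau_jv+A_j'\sin\tau_jv).$$
Put $b_*=(g(\pi)-g(-\pi))/2\pi$. Expanding $g(v)-b_*v$ in a Fourier series on $[-\pi,\pi]$ gives
$$g(v)=b_0+b_*v+\sum_{l\le2}(b_l\cos lv+b_l'\sin lv)+r(v).$$
Two integrations by parts show that the Fourier coefficients of $r$ are $O(\Xi/l^2)$, with $\Xi$ as before. On the grid $2\pi t/n$, its discrete coefficients are therefore $O(\Xi/l^2)$ for $3\le|l|\le m$ and $O(\Xi/n^2)$ for $|l|\le2$.

The covariance $\Sigma$ of the remaining noise dominates a circulant matrix. Its eigenvalues are $nM\sigma^2/(2l^2)$ for $3\le|l|\le m$ and $\lambda$ for $|l|\le2$. For the vector $\mathbf r$ of grid values, it follows that
$$\sigma^2\mathbf r'\Sigma^{-1}\mathbf r\le C\Xi^2\Big(\frac1M+\frac{\sigma^2}{\lambda n^3}\Big).$$
Deleting $r$ thus costs at most $1/8$ in total variation, for a large absolute $M$ and large $n$.

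The six coefficients $b$ form a real-analytic function of $(A,A',\tau_1,\tau_2)$ that does not depend on $n$. At $\tau=(1,2)$, the derivatives in $A_j$ and $A_j'$ are the unit vectors for $b_j$ and $b_j'$. Also,
$$\partial_{\tau_j}(b_0,b_*)=(-1)^j(A_j/j,\ A_j').$$
The Jacobian there is $\pm(A_1A_2'-A_2A_1'/2)$. By analyticity, the Jacobian is nonzero almost everywhere.

By Lemma 4 with a constant sequence of maps, shifting $b_0$ by a small absolute $c$ costs at most $1/4$. As in (7.11), we obtain $P(\|\hat u_n-u\|^2\ge c^2\sigma^2/4)\ge1/4$ for some $\tau$ and some $u\in\{v,v+c\sigma\}$, where $v$ is any given function.

Take $\sigma$ small, and then $n$ so large that $\delta_n<c^2\sigma^2/4$. The mass of $\nu$ is at most $(2+M)\sigma^2$. The strict bound in (7.12) is an open condition, and spreading the atoms restores the properties required of $\mu_0$. The iteration of Section 7.2.4 completes the proof. $\square$

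### 7.4 Proof of Proposition 1

The bounds (7.4) and (7.5) also hold for $\beta=1$. For small $h$, take $T=\lfloor ch^{-4/(5-\beta)}\rfloor$ with $c$ small. By (7.5) with $j=1$, we have $F_T(z)\ge1/2$ when $\rho\le h$. Hence $\mu(\rho\le h)\le Ch^{4\beta/(5-\beta)}$. This extends to all $h$ because $\mu(\mathbb T)\le B$.

Summation over dyadic ranges of $\rho$ gives
$$\mathbf 1'\Omega_n\mathbf 1/n^2\le\int\min\{1,(n\rho)^{-2}\}\,d\mu\le Cn^{-4\beta/(5-\beta)}.$$

For $\beta=1$, white noise shows sharpness. For $\beta<1$, use the construction of Section 7.2 with $k=1$, $\mu_0=\lambda\ell$, a parameter $\beta'>\beta$, $\tau_1=1$ and $R=n^{1/x_1}$. For large $n$ the measure lies in $\mathcal D(\beta,\lambda,B)$ and puts mass $n^{-4\beta'/(5-\beta')}$ on $\pm1/n$. The variance of the sample mean is at least a constant times this mass. Let $\beta'\downarrow\beta$. $\square$

### 7.5 Lemmas and their proofs

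**Lemma 1.** *For any real sequence $(x_j)$, the quantities in (7.6) satisfy $\max_{j\le k}G_j\ge\kappa_ks_k/k$. The sequence with $G_j=1$ for all $j$ satisfies $s_k/k=1/\kappa_k$ and*
$$1/\beta=t_1<t_2<\dots<x_2<x_1=(5-\beta)/(4\beta).$$
*The numbers $\kappa_k$ increase to a continuous function $\kappa(\beta)$, and (2.2) holds.*

*Proof.* With $s_0=0$, we have $G_j=2\{(j-1+\gamma_j)s_j-js_{j-1}\}$. The recursion for $p_j$ makes the following sum telescope:
$$\sum_{j\le k}p_jG_j=2(k+1)p_{k+1}s_k. \tag{7.13}$$
This proves the first inequality and the formula for $s_k/k$.

The number $t_{j+1}$ is the average of $t_j$ and $x_{j+1}$ with weights $4j+1-\beta$ and $4$. Hence
$$G_{j+1}-G_j=2\gamma_{j+1}(x_{j+1}-t_j)-2j(x_j-x_{j+1}).$$
If this vanishes and $t_j<x_j$, then $t_j<t_{j+1}<x_{j+1}<x_j$. The ordering follows by induction. Consequently $s_k/k$ strictly decreases to a limit that is at least $t_2>1/\beta$. This gives the inequalities in (2.2).

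Put $q_k=k(k+1)p_{k+1}$. Euler's product for the Gamma function gives
$$q_k=\gamma_1\prod_{l=1}^{k-1}\Big(1+\frac{\gamma_{l+1}}l\Big)=\frac{ab}{a+b}\prod_{l=1}^{k-1}\frac{(l+a)(l+b)}{l(l+a+b)}\longrightarrow q=\frac1{\mathrm{Beta}(a,b)}.$$
Since $\gamma_j\le1/(2j)$, this product and the series $P=\sum_jp_j$ converge uniformly in $\beta$. Thus $\kappa=2q/P$ is continuous.

Apply (7.13) to $x=(1,1,\dots)$ and to $x=(1,0,0,\dots)$, and let $k\to\infty$. This gives
$$\sum_jj\gamma_jp_j=q,\qquad\sum_j\gamma_jp_j=P-1.$$
Since $(4j+1-\beta)\gamma_j=2\beta$, we obtain $(3\beta-1)P=4q-(1-\beta)$. Substitution in $\kappa=2q/P$ yields (2.2). $\square$

The next identity is of Heine–Andréief type.

**Lemma 2.** *Let $Z$ be a centered stationary Gaussian sequence with spectral measure $\nu$. Then*
$$EN_k(Z)^2=\frac I{k!},\qquad ED_k(Z)^2=\frac{4^{k-1}J}{(k-1)!}.$$

*Proof.* Consider the symmetric trigonometric polynomial
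$$Q(\xi)=\frac1{k!}\det[e^{\mathrm ip\xi_j}]_{p,j}\,\det[z_j^l]_{l,j}=\sum_{t\in\mathbb Z^k}Q_te^{\mathrm it\cdot\xi},$$
where $0\le p,l<k$ and $1\le j\le k$. Its coefficients are real, and expanding the determinants shows that $N_k(Z)=\sum_tQ_tZ_{t_1}\cdots Z_{t_k}$.

Compute the second moment by Wick's formula. A pairing that joins two factors from the same copy of $N_k$ evaluates $Q$ on a set $\xi_i=-\xi_j$. There $z_i=z_j$, so $Q=0$. Each of the other $k!$ pairings contributes $\int|Q|^2d\nu^{\otimes k}=I/(k!)^2$, by Vandermonde's formula.

Subtracting consecutive rows gives $D_k(Z)=N_{k-1}(Z^*)$, where $Z^*_t=(\Lambda Z)_{t+1}-(\Lambda Z)_t$ and $N_0=1$. The spectral measure of $Z^*$ is $4\rho^6\nu$, so the second identity follows from the first. $\square$

**Lemma 3.** *Let $Z$ be as in Lemma 2, restricted to the times $-(k-1),\dots,2(k-1)$, with nonsingular covariance $\Sigma$. Let $\zeta$ be independent of $Z$. For $0<p<1$ and $r\ge1$,*
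$$E|D_k(Z+\zeta)|^{-p}\le C_{k,p}\,(ED_k(Z)^2)^{-p/2},$$
$$E|N_k(Z+\zeta)|^r\le C_{k,r}\,(EN_k(Z)^2)^{r/2}\big(1+E|\Sigma^{-1/2}\zeta|^{kr}\big).$$

*Proof.* All norms on the polynomials of degree at most $k$ in $3k-2$ variables are equivalent. Hence $|N_k(\Sigma^{1/2}v)|\le C_k(EN_k(Z)^2)^{1/2}(1+|v|)^k$ for every $v$. This gives the second bound.

For the first bound, note that the law of $Z$ depends on only $3k-2$ cosine moments of $\nu$. By Carathéodory's theorem we may therefore take
$$Z_t=\sum_{j\le3k}c_j(A_j\cos\xi_jt+A_j'\sin\xi_jt),$$
with independent standard normal $A_j,A_j'$. Each of these variables enters the matrix defining $D_k$ through a matrix of rank at most one, since a sinusoid is an eigenvector of $\Lambda$.

Given $\zeta$, the polynomial $D_k(Z+\zeta)$ is thus affine in each variable. Its homogeneous part of degree $k-1$ is $D_k(Z)$. Squarefree monomials are orthonormal, so
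$$E[D_k(Z+\zeta)^2\mid\zeta]\ge ED_k(Z)^2.$$

It remains to show that $E|H|^{-p}\le C_p^d(EH^2)^{-p/2}$ whenever $H$ is affine in each of $d$ independent standard normal variables. For real $\alpha_0,\alpha_1$ and a standard normal $A$,
$$E|\alpha_0+\alpha_1A|^{-p}\le C\max(|\alpha_0|,|\alpha_1|)^{-p}.$$
Write $H=H_0+H_1A$, where $A$ is the last variable, and integrate over $A$. One of $H_0,H_1$ has second moment at least $EH^2/2$. Induction on $d$, applied to that one, finishes the proof. $\square$

The last lemma follows from known results on convergence of image measures; see [2]. We include the short argument.

**Lemma 4.** *Let $X$ have a density on $\mathbb R^d$. Suppose $\Phi_R\to\Phi$ in $C^1$ on compact sets, as maps into $\mathbb R^d$, and $\det D\Phi(X)\ne0$ almost surely. Then, for every vector $e$,*
$$\lim_{c\to0}\limsup_{R\to\infty}d_{TV}\big(\Phi_R(X),\,\Phi_R(X)+ce\big)=0.$$

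*Proof.* Up to an arbitrarily small error in total variation, the law of $X$ is a finite mixture of continuous densities supported inside small balls. We may choose the balls so that $\Phi$, and $\Phi_R$ for large $R$, are diffeomorphisms on each.

On each ball, the inverse maps and the Jacobians converge. The change of variables formula and Scheffé's lemma show that $\Phi_R(X)\to\Phi(X)$ in total variation, and that $\Phi(X)$ has a density. Translation is continuous in $L_1$, which gives the claim. $\square$
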